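# Hit-and-Run for Logconcave Functions: A Short Proof of Rapid Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Lovász and Vempala [12] that hit-and-run mixes rapidly for every logconcave distribution, with polylogarithmic dependence on the start and on the error. The bound obtained is slightly stronger than theirs. The proof joins pairs of points by chains of Gaussian steps of increasing size, and chooses the pairs by Knothe's coupling. It needs no localization lemma, no isoperimetric inequality and no estimate of the transition density of the walk.

## 1 Introduction

Let $f$ be a logconcave density in $\mathbb{R}^n$. The hit-and-run walk [21] samples from $f$ by repeatedly drawing a random line through the current point and resampling the point on that line. Lovász [9] proved that for a convex body it mixes in polynomial time from a warm start. Lovász and Vempala showed that the dependence on the start is only polylogarithmic, first for uniform and exponential densities on a convex body [11], and then for every logconcave density [12].

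The proof of the general theorem is spread over several papers. It uses a weighted isoperimetric inequality for the cross-ratio distance, obtained by localization. It also uses a bound on the overlap of hit-and-run steps from nearby points, and four more lemmas about three local parameters of the walk [11, 12, 13]. Together these bound the conductance, and a theorem of Lovász and Simonovits [10] then gives the mixing time.

Recent work has sharpened the bound in special cases. Chen and Eldan [4] treat isotropic convex bodies by stochastic localization. Zhang [22] treats uniform and exponential densities by a needle decomposition. Kook and Vempala [8] give a short analytic proof for the uniform density, based on the Babuška–Aziz inequality and on known results about the Poincaré constant. These arguments do not cover general logconcave densities, for which we know of no proof other than the original one.

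The proof below treats the general case directly. Beyond basic real analysis it quotes two standard facts: Pinsker's inequality, and Prékopa's theorem on convolutions, the latter only for smoothing.

### 1.1 The model

Let $f:\mathbb{R}^n\to\mathbb{R}_+$ be logconcave with finite positive integral. Scaling $f$ does not affect the walk, so we take $\int f=1$. Write $\pi$ for the distribution with density $f$, $z_f$ for its centroid, and $L(c)=\{x: f(x)\ge c\}$. The hypotheses are those of [12], and we keep their labels.

(LS1) Every level set with $\pi(L(c))\ge 1/8$ contains a ball of radius $r$, and $\int|x-z_f|^2\,d\pi\le R^2$.

(LS2″) The starting distribution $\sigma$ satisfies $d\sigma/d\pi\le M$ outside a set $S$ with $\sigma(S)\le\varepsilon$. Here $M\ge1$, and $\varepsilon>0$ is the error parameter of (LS3).

The distribution after $m$ steps is denoted by $\sigma^m$.

### 1.2 Results

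**Theorem 1.1** *Assume (LS1) and (LS2″), with $\varepsilon\le1/2$. Then $d_{tv}(\sigma^m,\pi)<2\varepsilon$ whenever*

$$m\ \ge\ 10^{14}\,\frac{n^2R^2}{r^2}\,\ln^5\frac M\varepsilon .$$

*If the support of $f$ has diameter $D$, it suffices that $m\ge 10^{11}(nD/r)^2\ln^3(M/\varepsilon)$.*

**Remarks:** 1. Theorem 1.1 of [12] reaches the same conclusion for

$$m>10^{30}\,\frac{n^2R^2}{r^2}\,\ln^2\frac{MnR}{r\varepsilon}\,\ln^3\frac M\varepsilon .$$

This follows from the theorem above, because $nR/r\ge1$ for $n\ge2$ (Lemma 2.2). For $\varepsilon>1/2$ there is nothing to prove, and for $n=1$ a single step produces $\pi$ exactly. We assume $n\ge2$ from now on.

2. The conductance bound of [12, Theorem 3.7] comes out of the same argument (Corollary 3.5). We do not revisit the applications in [12] to a single starting point, integration, optimization and rounding.

3. Most of the ingredients have precedents.

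- Lemma 2.1 is the transport proof of the Prékopa–Leindler inequality [7, 14], stopped one line early. Transport has been used to prove Poincaré inequalities for the gradient [17, 3], and here it plays the role of canonical paths [5].
- Lemma 3.1 is a form of Rudolf and Ullrich's comparison of hit-and-run with Metropolis walks [20]. The closest earlier use of it is by Zhang [22], who compares hit-and-run with a multiscale Metropolis chain and analyzes that chain by isoperimetry. Multiscale chains for cold starts also appear in [15].
- Lemma 3.2 is a Gaussian version of the average local conductance estimates in [6, 13]. Inequality (2) below takes the place of the concavity of the step size in [11].
- The last step is the usual passage from a weak Poincaré inequality to convergence [18, 1].

What we add is to interpolate the step size together with the position along each transport segment (Lemma 3.3). This replaces both the isoperimetric inequality and the overlap analysis of hit-and-run.

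## 2 Preliminaries

Throughout, $Z$ is a standard Gaussian vector in $\mathbb{R}^n$. We may set $f=0$ on the boundary of its support and take the balls in (LS1) to be open. All sets and functions are then taken to be Borel.

Prékopa's theorem [16] says that the convolution of two logconcave densities is logconcave. Pinsker's inequality says that $2d_{tv}^2$ is at most the relative entropy. For the laws $\gamma$ of $u+e^{-\eta}sZ$ and $\gamma'$ of $u'+sZ$, with $\eta\ge0$, it reads

$$2\,d_{tv}(\gamma,\gamma')^2\ \le\ \frac{|u-u'|^2}{2s^2}+\frac n2\left(e^{-2\eta}-1+2\eta\right)\ \le\ \frac{|u-u'|^2}{2s^2}+n\eta^2. \tag{1}$$

The first lemma describes Knothe's coupling. What matters for us is that one coupling works for all $t$.

**Lemma 2.1** *For any probability densities $a,b$ on $\mathbb{R}^n$ there is a random pair $(X,Y)$, with marginal densities $a$ and $b$, such that for every $t\in[0,1]$ and every $\psi:\mathbb{R}^n\to[0,\infty]$,*

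$$\mathsf E\,\frac{\psi((1-t)X+tY)}{a(X)^{1-t}\,b(Y)^t}\ \le\ \int\psi .$$

**Proof.** In dimension one, let $x,y:(0,1)\to\mathbb{R}$ be the quantile functions of $a$ and $b$. Put $X=x(U)$ and $Y=y(U)$, with $U$ uniform. Differentiating $\int_{-\infty}^{x(u)}a=u$ gives $x'(u)=1/a(x(u))$ for almost every $u$, and likewise $y'(u)=1/b(y(u))$. The function $z=(1-t)x+ty$ is increasing, and $z'\ge (x')^{1-t}(y')^t$ by the inequality of the means. So the expectation is at most $\int_0^1\psi(z(u))z'(u)\,du\le\int\psi$.

In higher dimension, let $a_1,b_1$ be the densities of the first coordinates, and couple $X_1,Y_1$ as above. Given $X_1,Y_1$, couple the conditional densities $a(X_1,\cdot)/a_1(X_1)$ and $b(Y_1,\cdot)/b_1(Y_1)$ by induction. (The quantile construction depends measurably on $X_1,Y_1$.) The conditional expectation of the ratio in the lemma is then at most

$$\frac{\psi_1((1-t)X_1+tY_1)}{a_1(X_1)^{1-t}\,b_1(Y_1)^t},\qquad\text{where }\ \psi_1(\xi)=\int_{\mathbb{R}^{n-1}}\psi(\xi,w)\,dw .$$

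By the one-dimensional case, this has expectation at most $\int\psi_1=\int\psi$. □

We also need two routine facts about $R$. The second is Borell's lemma [2].

**Lemma 2.2** *Under (LS1), (a) $R\ge r/2$, and (b) $\pi(|x-z_f|>2tR)\le e^{-t/2}$ for $t\ge1$.*

**Proof.** Take $z_f=0$.

(a) Let $V$ be the volume of a ball of radius $r$. For $c>1/V$ the set $L(c)$ has volume less than $V$, so $\pi(L(c))<1/8$. Hence $\pi(|x|^2\le ur^2)\le 1/8+u^{n/2}\le1/8+u$ for $0\le u\le1$. It follows that $R^2/r^2\ge\int_0^{7/8}(7/8-u)\,du>1/4$.

(b) Let $A=\{|x|>2tR\}$, $B=\{|x|\le2R\}$ and $\lambda=2/(t+1)$. We may assume $\pi(A)>0$. Markov's inequality gives $\pi(B)\ge3/4$, and $\lambda A+(1-\lambda)B$ is disjoint from $B$. Apply Lemma 2.1 to $\pi$ conditioned on $A$ and on $B$, with $\psi=f\mathbf 1_{B^c}$. By logconcavity it gives $\pi(A)^\lambda\pi(B)^{1-\lambda}\le\pi(B^c)$. Thus $\pi(A)\le3^{-1/\lambda}\le e^{-t/2}$. □

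## 3 Analysis of the hit-and-run walk

A step of the walk from $x$ is made as follows:

- Draw a unit vector $\theta$ uniformly at random.
- Draw the next point from the line $x+\mathbb{R}\theta$, with density proportional to $f$.

For a bounded function $g$, let $P_\theta g(x)$ be the $f$-weighted average of $g$ on this line, or zero if the line carries no mass. By Fubini's theorem $P_\theta$ is a conditional expectation under $\pi$, and so it is an orthogonal projection in $L^2(\pi)$. The transition operator $P=\mathsf E_\theta P_\theta$ is therefore self-adjoint (see also [19, 8]). For $q\in\{1,2\}$ define

$$\mathcal E_q(g)=\mathsf E_\theta\int|g-P_\theta g|^q\,d\pi .$$

Theorem 1.1 needs only $q=2$. The case $q=1$ gives the conductance.

Our aim is to show that if $\mathcal E_q(g)$ is small, then $g$ is nearly constant outside a small set. We first show that $g$ changes little over a Gaussian step of any size, and then string such steps together.

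### 3.1 Single Gaussian steps

Fix $q$ and a bounded function $g$. For $s>0$, put

$$\psi_s(x)=\mathsf E\Big[\min\{f(x),f(x+sZ)\}\;|g(x+sZ)-g(x)|^q\Big].$$

**Lemma 3.1** *For every $s>0$, we have $\int\psi_s\le2^q\,\mathcal E_q(g)$.*

**Proof.** Fix $v\ne0$, and let $\theta=v/|v|$ and $h=g-P_\theta g$. Since $P_\theta g$ is constant on lines parallel to $v$, we have $g(x+v)-g(x)=h(x+v)-h(x)$. Therefore

$$\min\{f(x),f(x+v)\}\,|g(x+v)-g(x)|^q\le2^{q-1}\big(f(x)|h(x)|^q+f(x+v)|h(x+v)|^q\big).$$

Integrate over $x$, and then average over $v=sZ$, whose direction is uniform. □

The lemma is informative where a step does not decrease $f$ by much. Call a point $x$ *$s$-good* if $f(x)>0$ and

$$\mathsf P\big(f(x+sZ)<f(x)/2\big)\le 1/8 .$$

**Lemma 3.2** *The points that are not $s$-good have $\pi$-measure at most $24ns/r$.*

**Proof.** Let $F=\sup f$. For every $y$, logconcavity gives $\sqrt{f(y)}\int\sqrt f\le\int f(\frac{x+y}2)\,dx=2^n$. So $F$ is finite, and

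$$\pi(f<e^{-2n}F)\ \le\ e^{-n}\sqrt F\int\sqrt f\ \le\ (2/e)^n\ <\ 7/8 .$$

By (LS1), $f\ge e^{-2n}F$ on a ball of radius $r$. Place the origin at its center.

Suppose first that $f$ is smooth. If $\nabla f(x)\neq0$, let $y=-r\nabla f(x)/|\nabla f(x)|$. Concavity of $\ln f$ gives

$$-2n\ \le\ \ln f(y)-\ln f(x)\ \le\ \frac{\nabla f(x)\cdot(y-x)}{f(x)} .$$

Thus $r|\nabla f|\le2nf-x\cdot\nabla f$, which also holds where $\nabla f=0$. Integration by parts yields $\int|\nabla f|\le3n/r$. Since $\mathsf E|Z\cdot w|\le|w|$ for every vector $w$,

$$\mathsf E\int|f(x+sZ)-f(x)|\,dx\ \le\ s\int\mathsf E\,|Z\cdot\nabla f(x)|\,dx\ \le\ \frac{3ns}{r}.$$

For general $f$, apply this argument to $f*\rho$, where $\rho$ is a smooth logconcave density supported in $\{|x|\le\tau\}$ and $\tau<r$. The function $f*\rho$ is logconcave, at most $F$ everywhere, and at least $e^{-2n}F$ on $\{|x|\le r-\tau\}$. The integration by parts is valid because $f$ has a finite first moment. As $\tau\to0$ we have $f*\rho\to f$ in $L^1$, so the bound $3ns/r$ holds for $f$ as well.

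Finally, $f$ and its translates have the same integral, so

$$\int\mathsf P\big(f(x+sZ)<f(x)/2\big)\,d\pi(x)\ \le\ 2\,\mathsf E\int\big(f(x)-f(x+sZ)\big)_+\,dx\ \le\ \frac{3ns}r .$$

The lemma follows by Markov's inequality. □

### 3.2 Paths and conductance

By Lemma 3.2, most points are good at a scale $\delta$ of order $r/n$, and all but a fraction $p$ are good at scale $p\delta$. We travel from a point of the second kind to a point of the first kind. Logconcavity lets the steps grow geometrically along the way, so the small initial scale costs only a factor $\ln(1/p)$.

Fix $0<p\le1/2$ and $D\ge r$, and set

$$\delta=\frac r{100n},\qquad N=\Big\lceil\frac{5D}\delta\ln\frac1p\Big\rceil,\qquad s_k=p^{1-k/N}\delta\quad(0\le k\le N).$$

Define $t_k\in[0,1]$ by $s_k=(1-t_k)s_0+t_ks_N$.

**Lemma 3.3** *Let $x$ be $s_0$-good and $y$ be $s_N$-good, with $|x-y|\le D$. Then*

$$|g(x)-g(y)|^q\ \le\ 2\cdot8^q\,(N+1)^{q-1}\sum_{k=0}^N\frac{\psi_{s_k}((1-t_k)x+t_ky)}{f(x)^{1-t_k}f(y)^{t_k}} .$$

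**Proof.** Write $x_k=(1-t_k)x+t_ky$ and $w_k=f(x)^{1-t_k}f(y)^{t_k}$, so that $f(x_k)\ge w_k$. Let $H_k=L(w_k/2)$, and let $\gamma_k$ be the law of

$$x_k+s_kZ=(1-t_k)(x+s_0Z)+t_k(y+s_NZ).$$

With probability at least $3/4$, both $f(x+s_0Z)\ge f(x)/2$ and $f(y+s_NZ)\ge f(y)/2$. On this event $f(x_k+s_kZ)\ge w_k/2$, by logconcavity. Hence

$$\gamma_k(H_k)\ge3/4. \tag{2}$$

Next we compare consecutive Gaussians. We have $s_{k-1}=e^{-\eta}s_k$, where $\eta=\ln(1/p)/N\le\delta/(5D)$. In particular $n\eta^2\le1/25$, and

$$|x_k-x_{k-1}|\ \le\ D\,\frac{s_k-s_{k-1}}{(1-p)\delta}\ \le\ \frac{2D\eta}{\delta}\,s_k\ \le\ \frac25\,s_k .$$

By (1), $d_{tv}(\gamma_{k-1},\gamma_k)\le\sqrt{3/50}<1/4$. Together with (2), this shows that the measure $\min\{\gamma_{k-1},\gamma_k\}$ gives mass at least $1/4$ to $H_{k-1}\cap H_k$. Integrate the inequality

$$|g(x_{k-1})-g(x_k)|\le|g(z)-g(x_{k-1})|+|g(z)-g(x_k)|$$

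over $z\in H_{k-1}\cap H_k$ against this measure. We get

$$|g(x_{k-1})-g(x_k)|\le4(d_{k-1}+d_k),\qquad\text{where }\ d_k=\int_{H_k}|g(z)-g(x_k)|\,d\gamma_k(z).$$

Summing over $k$ gives $|g(x)-g(y)|\le8\sum_kd_k$, and so $|g(x)-g(y)|^q\le8^q(N+1)^{q-1}\sum_kd_k^q$.

For $z\in H_k$ we have $\min\{f(x_k),f(z)\}\ge w_k/2$. Jensen's inequality therefore gives $d_k^q\le2\psi_{s_k}(x_k)/w_k$, which completes the proof. □

Each term of this sum has the form that Lemma 2.1 controls. Averaging over the coupling gives our main inequality.

**Theorem 3.4** *Let $0<p\le1/2$ and $D\ge r$, and suppose that some set $C$ of diameter at most $D$ has $\pi(C)\ge1-p/4$. Then there is a set $A$ with $\pi(A)\ge1-p/2$ such that, for $q\in\{1,2\}$ and every bounded $g$ having $0$ as a median under $\pi$,*

$$\int_A|g|^q\,d\pi\ \le\ 32\left(10^4\,\frac{nD}r\ln\frac1p\right)^q\mathcal E_q(g).$$

**Proof.** Let

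$$A=\{x\in C:\ x\text{ is }s_0\text{-good}\},\qquad B=\{y\in C:\ y\text{ is }s_N\text{-good and }g(y)\le0\}.$$

By Lemma 3.2, $\pi(A)\ge1-p/4-p/4$ and $\pi(B)\ge1/2-1/8-1/4=1/8$. So the densities $a,b$ of $\pi$ conditioned on $A$ and on $B$ are both at most $8f$.

Take the pair $(X,Y)$ given by Lemma 2.1, and apply Lemma 3.3 to it. The numbers $s_k,t_k$ do not depend on the pair. Hence, by Lemmas 2.1 and 3.1, the $k$-th term of the sum has expectation at most $8\int\psi_{s_k}\le8\cdot2^q\mathcal E_q(g)$. Since $g(Y)\le0$,

$$\int_Ag_+^q\,d\pi\ \le\ \mathsf E\,|g(X)-g(Y)|^q\ \le\ 16\,\big(16(N+1)\big)^q\,\mathcal E_q(g).$$

Add the same bound for $-g$, and use $N+1\le503\,(nD/r)\ln(1/p)$. □

**Corollary 3.5** *If the support of $f$ has diameter $D$, then every set $T$ with $0<\pi(T)=p\le1/2$ has conductance*

$$\phi(T)=\frac1p\int_TP\mathbf 1_{T^c}\,d\pi\ \ge\ \frac{r}{2\cdot10^6\,nD\ln(1/p)} .$$

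**Proof.** Apply Theorem 3.4 with $C$ the support, $q=1$ and $g=\mathbf 1_T$. The left side is at least $p/2$, and $\mathcal E_1(\mathbf 1_T)=2p\,\phi(T)$. □

### 3.3 Mixing time

**Proof of Theorem 1.1.** Put $\ell=\ln(M/\varepsilon)\ge\ln2$ and $p=(\varepsilon/M)^2=e^{-2\ell}\le1/4$. Let $C$ be the closed ball of diameter $D=32R\ell$ centered at $z_f$. By Lemma 2.2, $D\ge r$ and $\pi(C^c)\le e^{-4\ell}\le p/4$. For the second assertion of the theorem, let $C$ be the support of $f$ and $D$ its diameter instead. In both cases Theorem 3.4 applies, and for $q=2$ its constant is

$$\kappa=32\,(2\cdot10^4\,nD\ell/r)^2 .$$

Let $h_0$ be the density, with respect to $\pi$, of the restriction of $\sigma$ to $S^c$. Put $h_j=P^jh_0$. Then $0\le h_j\le M$ and $\int h_j\,d\pi=1-\sigma(S)$. Since $P$ is self-adjoint, $\sigma^j\ge h_j\pi$ as measures.

Let $v_j$ be the variance of $h_j$ under $\pi$. By Jensen's inequality and Pythagoras' theorem in $L^2(\pi)$,

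$$v_j-v_{j+1}=\|h_j\|^2-\|Ph_j\|^2\ \ge\ \|h_j\|^2-\mathsf E_\theta\|P_\theta h_j\|^2=\mathcal E_2(h_j).$$

Apply Theorem 3.4 to $g=h_j-\mu_j$, where $\mu_j$ is a median of $h_j$. As $|g|\le M$ and $\mathcal E_2(g)=\mathcal E_2(h_j)$,

$$v_j\ \le\ \int g^2\,d\pi\ \le\ \kappa\,\mathcal E_2(h_j)+pM^2\ \le\ \kappa(v_j-v_{j+1})+\varepsilon^2 .$$

This rearranges to $v_{j+1}-\varepsilon^2\le(1-1/\kappa)(v_j-\varepsilon^2)$. So for $m\ge2\kappa\ell$ we have $v_m\le\varepsilon^2+M^2e^{-m/\kappa}\le2\varepsilon^2$. For such $m$ and every set $T$,

$$\pi(T)-\sigma^m(T)\ \le\ \int_T(1-h_m)\,d\pi\ \le\ \|1-h_m\|=\sqrt{v_m+\sigma(S)^2}\ \le\ \sqrt3\,\varepsilon .$$

Hence $d_{tv}(\sigma^m,\pi)<2\varepsilon$. Finally, $2\kappa\ell<3\cdot10^{10}(nD/r)^2\ell^3$, and for $D=32R\ell$ this is less than $10^{14}(nR/r)^2\ell^5$. □
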